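# Who Vouches for an Absent Client? Worst-Case Transfer under Local Supervision and Label Skew

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning must serve clients that did not take part in training. FedSimSup adds a private supervisor to the logits of an inter-learning model, and passes inter-learning models to absent clients according to the similarity of their label proportions. We ask what the participants' performance guarantees about this handover. Under pure label skew, we study the worst-case ratio, over data distributions and models, between the population excess cross-entropy of absent clients and that of participants. For absent clients with a common set of at least two labels, the ratio is exactly the value of a load-balancing problem. Under a symmetric Dirichlet($\alpha$) partition with $C$ classes and $K$ participants, it has order $(1+C/\log K)^{1/\alpha}$ with high probability, even for affine supervisors, and no similarity weights improve this order. A bounded ratio therefore requires exponentially many participants. If the supervisor is frozen at the log label proportions, order $\log C$ participants are necessary and sufficient. Finally, suppose that $\alpha<1$ and that supervisors stay within a fixed distance of this frozen value. Excess risk $\varepsilon$ among sufficiently many participants then gives their averaged logits excess risk $O(\varepsilon^{2\alpha/(1+\alpha)})$ on balanced data. This exponent is optimal among bounds independent of $C$.

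## 1. Introduction

Personalized federated learning (pFL) often divides a model into an exchanged part and a private part. In FedSimSup, Liu *et al.* [1] place the two in parallel: a client predicts with the sum of an *inter-learning model* and a *supervisor*. Knowledge moves only from participants to absent clients. The server weights each participant by the cosine similarity between its label proportions and those of the recipient.

An inter-learning model is thus trained alongside one set of supervisors and then used with another. Each participant's supervisor can move the model's errors onto labels that the participant rarely sees, and the recipient may have no such option. This raises a question: **when does a model that works for all participants, each with its own supervisor, have to work for an absent client?**

We answer this question for population cross-entropy under pure label skew, with a common supervisor class. The results are worst-case statements about the training objective and do not describe the trajectory of an optimizer. Our contributions are as follows.

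- We determine the exact transfer constant for trained supervisors when the absent clients share a label set. For a single absent client, each participant contributes only through the label on which it falls furthest short. With frozen supervisors, covering each *pair* of labels is enough.
- Under a Dirichlet partition, we find the order of this constant jointly in the numbers of classes and participants. Keeping it bounded takes $e^{\Theta(C)}$ participants with trained supervisors and $\Theta(\log C)$ with frozen ones. The upper bounds do not depend on the size of any network.
- For bounded supervisors and sufficiently many Dirichlet participants, we prove a guarantee independent of $C$. It is linear in the participants' excess risk when $\alpha>1$, and has the sharp exponent $2\alpha/(1+\alpha)$ when $\alpha<1$.

## 2. Related Work

**Additive personalization** predates FedSimSup [2], and the optimization of partially personalized models is analyzed in [3]. Fixing the additive term at the log prior is *logit adjustment* [4]. Fed-RoD [5] trains a shared model with such an adjustment and fits an additive personal head separately.

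**Generalization to absent clients** is measured in [6] and bounded in [7] using the complexity of the model class. Our ratio is a version of the *task diversity* constant of Tripuraneni *et al.* [8]. Xu and Tewari [9] show that diversity can require exponentially many tasks with nonlinear prediction heads. In our setting, the tasks differ only in their label proportions, the private model is affine, and the upper and lower bounds match. Power-law comparisons of excess risks appear as *transfer exponents* in [10]. We derive such an exponent from the partition itself. Ahn *et al.* [11] identify the role of pair covering when local classifiers are combined.

**Comparison of channels** supplies two tools. Ordentlich and Polyanskiy [12] prove that strong data processing constants are determined by binary inputs. Proposition 1 adapts their extreme-point argument. It follows from their theorem when the absent client is the weighted average of the participants, and we use it as a baseline. The separation step in Theorem 1 follows Blackwell [13], and Eq. (4) generalizes the Doeblin coefficient [14]. The new point in Theorem 1 is that affine supervisors realize the separating functions. Theorem 2 also uses the amplification idea of Bollobás and Thomason [15] and Wyner's soft covering [16].

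## 3. Method

### 3.1. Problem Formulation

There are $C\ge2$ labels with class-conditional laws $\mu_c$, which have densities $u_c$ with respect to a measure $\nu$. A client with label proportions $p$ draws $y\sim p$ and $x\sim\mu_y$. It predicts
$$\operatorname{softmax}\big(q(x)+\log p+s(x)\big),\qquad s\in\mathcal S.$$
Here $q$ is the inter-learning model and $\log p+s$ is the supervisor. If the supervisor has a free output bias, the term $\log p$ is only a reparametrization. We call the supervisor *frozen* if $\mathcal S=\{0\}$.

Let $\mathcal E_p(q+s)$ be the expected cross-entropy minus its Bayes value. The *profile* of $q$ is
$$\Phi(p)=\inf_{s\in\mathcal S}\mathcal E_p(q+s).$$
An *instance* is any triple $(\mu,q,\mathcal S)$ with finite profile.

The participants have proportions $r_1,\dots,r_K$ and weights $w_j\ge0$ summing to one. We write $\hat{\mathbb E}$ for the weighted average over participants. Absent clients have proportions $p\sim Q$. The *transfer constant* $\Gamma(Q)$ is the least $\kappa$ such that
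$$\mathbb E_Q\Phi(p)\le\kappa\,\hat{\mathbb E}\Phi(r)\tag{1}$$
for every instance, or $\infty$ if there is none. Restricting to frozen supervisors defines $\Gamma_0(Q)$. For a single absent client we write $\Gamma(p)$ and $\Gamma_0(p)$.

### 3.2. Risk under a Supervisor

Put $d(u,v)=u\log(u/v)-u+v\ge0$. Then
$$\mathcal E_p(f)=\int D_p\big(u(x),e^{f(x)}\big)\,d\nu(x),\qquad D_p(u,v)=\inf_{t>0}\sum_cp_c\,d(u_c,tv_c).\tag{2}$$
Indeed, the minimizer is $t=\langle p,u\rangle/\langle p,v\rangle$. The minimum is the input density $\langle p,u\rangle$ times the KL divergence between the true and predicted posteriors.

Eq. (2) makes sense for all $p\in\mathbb R_+^C$, and $D_p$ is an infimum of nonnegative linear functions of $p$. Integrating and taking the infimum over $s$ gives the following.

**Lemma 1.** *Every profile is coordinatewise nondecreasing, concave and homogeneous of degree one.*

### 3.3. Exact Similarity Measures

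For an absent client $p$ and a participant $r$, put $\rho_c=r_c/p_c$. In this subsection, labels range over the support of $p$, and $0/0=0$. All remaining proofs are in the Appendix.

**Proposition 1** (Frozen supervisors)**.** *If $p$ has at least two labels, then*
$$\frac1{\Gamma_0(p)}=\min_{c\ne c'}\ \inf_{0<t<1}\ \hat{\mathbb E}\,\frac{\rho_c\rho_{c'}}{t\rho_c+(1-t)\rho_{c'}}.$$

**Theorem 1** (Trained supervisors)**.** *Suppose $Q$-almost all $p$ have the same support, of size at least two. Then $\Gamma(Q)$ is the least $\kappa$ for which some randomized assignment $p\mapsto J\in\{1,\dots,K\}$ satisfies*
$$\mathbb E\big[p\,\mathbf 1\{J=j\}\big]\le\kappa w_jr_j\quad\text{coordinatewise, for every }j.\tag{3}$$
*The constant is unchanged if we allow only affine supervisors and one fixed family $\mu$ on $\mathbb R^{C+1}$. For a single absent client,*
$$\frac1{\Gamma(p)}=\hat{\mathbb E}\min_c\rho_c,\tag{4}$$
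*and this is already sharp for supervisors consisting of a bias vector.*

Thus a participant that lacks one of the recipient's labels contributes nothing to the guarantee, even if its cosine similarity is close to one.

## 4. Transfer Analysis under the Dirichlet Partition

### 4.1. Assumptions

**Assumption 1** (Dirichlet partition)**.** *$Q$ is the Dirichlet law with all $C$ parameters equal to $\alpha>0$. The $r_j$ are independent draws from $Q$, and $w_j=1/K$.*

We write $\bar p=(1/C,\dots,1/C)$ for the balanced client and $\bar\alpha=\min(\alpha,1)$. Constants in $O,\Omega,\lesssim,\asymp$ depend only on $\alpha$. So does $A$, a sufficiently large constant that may differ between uses.

### 4.2. Main Theorems

**Theorem 2** (Number of participants)**.** *Suppose Assumption 1 holds and $K\ge2$.*

*(a) With probability $1-O(K^{-1/2})$,*
$$\Gamma(Q)\asymp\Big(1+\frac C{\log K}\Big)^{1/\alpha}.$$
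*The lower bound holds for affine supervisors, even if $\hat{\mathbb E}\Phi(r)$ in (1) is replaced by $\max_j\Phi(r_j)$.*

*(b) For $0<\delta<1$, with probability $1-O(C^2\delta^{-1}e^{-\Omega(\delta^2K)})$,*
$$\Gamma_0(Q)\le\Gamma_0(\bar p)\le(1+\delta)\Big(1+\frac1{2\alpha}\Big).$$
*If $C\to\infty$ and $K=o(\log C)$, then $\Gamma_0(Q)\to\infty$ in probability.*

The maximum in (a) rules out any improvement in order through similarity weights, including weights tailored to each recipient. The upper bounds hold for all $q$ simultaneously, so they cover models trained on the participants.

Exact minimization of the training objective does not avoid the gap. Lemma 2 below also gives a model on the same data with a nearly constant profile, which we may set just above the participants' risk under a nearly worst-case model. Offered these two models, the objective selects the worst-case one. Its risk on absent clients is larger by a factor arbitrarily close to $\Gamma(Q)$.

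The lower bound in (a) uses large logits on rare inputs. The next theorem shows what bounding the supervisor recovers.

**Theorem 3** (Bounded supervisors)**.** *Suppose Assumption 1 holds with $\alpha\ne1$. Fix $R\ge1$ and $0<\varepsilon\le1$, and put*
$$N=(R/\varepsilon)^{\bar\alpha/(1+\bar\alpha)},\qquad\omega=(R\varepsilon^{\bar\alpha})^{2/(1+\bar\alpha)}.$$

*(a) With probability $1-O(Ce^{-K/N})$, the following holds for all $\mu,q,s_1,\dots,s_K$. If*
$$\max_j\|s_j\|_\infty\le R\quad\text{and}\quad\frac1K\sum_j\mathcal E_{r_j}(q+s_j)\le\varepsilon,\tag{5}$$
*then $\bar s=\frac1K\sum_js_j$ satisfies*
$$\mathbb E_Q\mathcal E_p(q+\bar s)\le\mathcal E_{\bar p}(q+\bar s)\lesssim\omega.$$

*(b) If $\alpha<1$, $\omega\le1$ and $C\ge AN$, there are $\mu$ and $q$ such that, for any given $K$, constant vectors $s_j$ satisfying (5) exist with probability at least $0.9$, while $\mathcal E_{\bar p}(q+b)\gtrsim\omega$ for every $b\in\mathbb R^C$.*

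Part (a) needs only $K$ of order $N\log C$. If the $s_j$ lie in a convex class $\mathcal S$, they need not be uploaded, since the recipient's best supervisor does at least as well as $\bar s$. Participants may also hold different inter-learning models, provided their differences from a common $q$ are counted in the $s_j$.

## 5. Examples

**Dirichlet partitions.** For the two parameters used in [1], the theorems give the following.

| $\alpha$ | Frozen: bound on $\Gamma_0$ for $K\gg\log C$ | Trained: order of $\Gamma$ | Bounded: exponent of $\varepsilon$ |
|---|---|---|---|
| $0.5$ | $2+o(1)$ | $(1+C/\log K)^2$ | $2/3$ |
| $0.1$ | $6+o(1)$ | $(1+C/\log K)^{10}$ | $2/11$ |

**Pathological partitions.** A related failure can affect accuracy. Fix $2\le k<C$ and let class $c$ be a single input $x_c$. Set $q_{c'}(x_c)$ to $0$ if $c'=c$, to $1$ if $c'>c$, and to $\frac12-k$ if $c'<c$. Under a bias vector $b$, labels $c<c'$ each beat the other on their own input exactly when
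$$1<b_c-b_{c'}<k-\tfrac12.$$
These inequalities can be met on any $k$ labels, but on no $k+1$ labels, even weakly. With bias-only supervisors, every $k$-label client therefore reaches accuracy one, while the balanced client cannot exceed $k/C$.

## 6. Conclusion

Under label skew, training the supervisor weakens what the participants' risk says about absent clients, and Theorems 1–3 quantify this loss in the worst case. The results give a reason to bound the supervisor, or to train the inter-learning model under a frozen supervisor and personalize afterwards, as in [5]. We leave open the analogue of Theorem 2(a) for bias-only supervisors and the case $\alpha=1$ of Theorem 3.

## References

[1] Q. Liu, J. Li, Y. Liu, Y. Jin, L. Lyu, X. Wu, H. Yu. Personalized federated learning under local supervision. *ICCV*, 2025.

[2] A. Agarwal, J. Langford, C.-Y. Wei. Federated residual learning. arXiv:2003.12880.

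[3] K. Pillutla et al. Federated learning with partial model personalization. *ICML*, 2022.

[4] A. K. Menon et al. Long-tail learning via logit adjustment. *ICLR*, 2021.

[5] H.-Y. Chen, W.-L. Chao. On bridging generic and personalized federated learning for image classification. *ICLR*, 2022.

[6] H. Yuan, W. Morningstar, L. Ning, K. Singhal. What do we mean by generalization in federated learning? *ICLR*, 2022.

[7] X. Hu, S. Li, Y. Liu. Generalization bounds for federated learning: fast rates, unparticipating clients and unbounded losses. *ICLR*, 2023.

[8] N. Tripuraneni, M. Jordan, C. Jin. On the theory of transfer learning: the importance of task diversity. *NeurIPS*, 2020.

[9] Z. Xu, A. Tewari. Representation learning beyond linear prediction functions. *NeurIPS*, 2021.

[10] S. Hanneke, S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.

[11] S. Ahn, A. Özgür, M. Pilanci. Global multiclass classification and dataset construction via heterogeneous local experts. arXiv:2005.10848.

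[12] O. Ordentlich, Y. Polyanskiy. Strong data processing constant is achieved by binary inputs. arXiv:2010.01987.

[13] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.

[14] A. Makur, J. Singh. Doeblin coefficients and related measures. *IEEE Trans. Inf. Theory*, 2024.

[15] B. Bollobás, A. Thomason. Threshold functions. *Combinatorica*, 1987.

[16] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

[17] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 2003.

## 7. Appendix: Proofs

### 7.1. Preliminaries

In constructions, a logit $-\infty$ is given only to labels that are impossible at that input, and stands for a large negative number. Making it finite can only increase risks. It changes the risks of the supervisors we exhibit by arbitrarily little.

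Let $G$ have $C$ independent Gamma coordinates with shape $\alpha$ and mean one, and let $|G|$ be their sum. Then $G/|G|$ is Dirichlet and independent of $|G|$. Under Assumption 1 we write $r_j=G_j/|G_j|$, and homogeneity gives
$$\mathbb E\Phi(G)=C\,\mathbb E_Q\Phi.$$
The distribution function $F$ of one coordinate satisfies $F(t)\lesssim t^\alpha$, with $F(t)\asymp t^\alpha$ for $t\le2$.

We use the following bound [17]. The mean $\bar X$ of $n$ independent copies of $X\ge0$ satisfies
$$\Pr(\bar X\le\mathbb EX-\delta)\le\exp\big(-n\delta^2/(2\mathbb EX^2)\big).\tag{6}$$

### 7.2. Proof of Proposition 1

Let $\sigma$ be the right-hand side. Deleting labels outside the support of $p$ preserves $D_p$ and does not increase $D_r$, so for the inequality we may assume $p>0$.

The function $D_r$ is the Bregman divergence of
$$u\mapsto\sum_cr_cu_c\log u_c-\langle r,u\rangle\log\langle r,u\rangle.$$
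The Hessian form of this function at $z>0$, in the direction $(z_ch_c)_c$, is
$$V_r(z,h)=\min_m\sum_cr_cz_c(h_c-m)^2.$$
By Taylor's formula, $\hat{\mathbb E}D_r\ge\sigma D_p$ follows from $\hat{\mathbb E}V_r\ge\sigma V_p$.

Shift $h$ by a constant so that $z$ lies in the cone $\{z\ge0:\sum_cp_cz_ch_c=0\}$. On this cone, $V_p$ is linear in $z$ and each $V_r$ is superadditive. It suffices to check the extreme rays, which have at most two nonzero coordinates. With one coordinate, $V_p=0$. With two,
$$V_r=\frac{r_cz_c\,r_{c'}z_{c'}}{r_cz_c+r_{c'}z_{c'}}(h_c-h_{c'})^2=\frac{\rho_c\rho_{c'}}{t\rho_c+(1-t)\rho_{c'}}\,V_p,\qquad t=\frac{p_cz_c}{p_cz_c+p_{c'}z_{c'}}.$$
This proves the inequality.

For sharpness, let classes $c,c'$ put masses $z_c,z_{c'}$ on an input that no other class uses. Take $q=\log u$, except that $q_c$ is raised by $\zeta$ at this input. As $\zeta\to0$,
$$\frac{2\Phi(r)}{\zeta^2}\to\frac{r_cz_c\,r_{c'}z_{c'}}{r_cz_c+r_{c'}z_{c'}}.\tag{7}$$
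Every pair and every $t\in(0,1)$ arise in this way. ∎

### 7.3. Proof of Theorem 1

**Lemma 2** (Realization)**.** *There is a family $\mu$ on $\mathbb R^{C+1}$ with the following property when $\mathcal S$ consists of all affine maps. Let $S$ be a set of at least two labels. Let $\Psi(p)=\min_j\langle a_j,p\rangle$ for finitely many nonnegative rational vectors $a_j$ supported on $S$. Then there are models whose profiles satisfy, as $\lambda\to\infty$,*

- *$\limsup\Phi_\lambda(p)\le\Psi(p)$ for every $p$;*
- *$\Phi_\lambda(p)\to\Psi(p)$ whenever $p$ is positive on $S$.*

*Proof.* Assume $1,2\in S$, and write $x=(\phi,\xi)\in\mathbb R^C\times\mathbb R$. Under every $\mu_c$, let $\phi$ have the same law, with an atom at each rational point of $[-1,1]^C$. Independently, let $\xi$ be uniform on $\{c-1<|\xi|<c\}$. The Bayes risk is zero.

Our models will be even in $\xi$. By convexity of the loss, the supervisor's coefficient on $\xi$ may then be set to zero. For labels that are present, write $\log p_c+s_c(x)=\lambda(b_c+\langle B_c,\phi\rangle)$.

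A *test* $(c,c',\phi,\tau)$ is a set of class-$c$ inputs with first component $\phi$, symmetric in $\xi$. On it we set $q_c=0$, $q_{c'}=\lambda\tau$, and all other logits to $-\infty$. Finitely many disjoint tests with rational $\phi\in[-1,1]^C$ can be given any sufficiently small $\mu_c$-masses. Outside the tests, only the correct label has a finite logit. A test of mass $m$ contributes
$$p_cm\log(1+e^{\lambda z}),\qquad z=\tau+b_{c'}-b_c+\langle B_{c'}-B_c,\phi\rangle.$$

Choose finitely many *hard* tests, each of mass $\lambda^{-1/2}$, whose inequalities $z\le0$ together express
$$b_c=b_1\ \ (c\in S),\qquad B_c=B_2\ \ (c\in S\setminus\{1\}),\qquad\beta:=B_1-B_2\in\operatorname{conv}\{a_j\}.$$
This is possible because the polytope is rational and each condition involves only two labels.

Add *soft* tests of mass $\lambda^{-1}$, namely $(1,2,-e_1,0)$ and $(c,1,e_c,0)$ for $c\in S\setminus\{1\}$, where $e_c$ is a unit coordinate vector. When the hard constraints hold, the soft test of class $c$ has $z=\beta_c\ge0$.

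Let $p$ be positive on $S$. Since $0\le\log(1+e^y)-y_+\le\log2$,
$$\Phi_\lambda(p)=\min_{b,B}\Big[\sum_{\rm soft}p_cz_++\sqrt\lambda\sum_{\rm hard}p_cz_+\Big]+O(\lambda^{-1/2}).$$
Minimizing the soft sum subject to the hard constraints is a linear program with value $\min_\beta\langle\beta,p\rangle=\Psi(p)$. The penalized minimum has the same value once the coefficients $\sqrt\lambda\,p_c$ exceed the Lagrange multipliers of this program.

If $p$ has zeros, use a minimizer of the constrained problem. Missing labels have logit $-\infty$, which only lowers the loss. This gives the upper limit. ∎

*Proof of Theorem 1.* If (3) holds, Jensen's inequality and Lemma 1 give
$$\mathbb E_Q\Phi\le\sum_j\Phi\big(\mathbb E[p\,\mathbf 1\{J=j\}]\big)\le\kappa\sum_jw_j\Phi(r_j).$$

Conversely, suppose (3) is infeasible, and work in the coordinates of the common support $S$. The arrays $(\mathbb E[p\,\mathbf 1\{J=j\}])_j$ form a convex set, which is compact by weak-* compactness of the assignment probabilities. It is disjoint from the closed convex set $\{(x_j):x_j\le\kappa w_jr_j\}$. Strict separation gives vectors $a_j\ge0$ with
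$$\mathbb E_Q\min_j\langle a_j,p\rangle>\kappa\sum_jw_j\langle a_j,r_j\rangle.$$
We may perturb them to be rational. Then $\mathbb E_Q\Psi>\kappa\hat{\mathbb E}\Psi$, so by Lemma 2 and Fatou's lemma, (1) fails for large $\lambda$.

For a single client, (3) reads $\Pr(J=j)\le\kappa w_j\min_c(r_{jc}/p_c)$, which gives (4).

To realize (4) with biases alone, order $S$ cyclically. Use only the tests $(c,c+1,0,1/|S|)$, with masses $1/(\lambda p_c)$. Their values $z_c$ are arbitrary subject to $\sum_cz_c=1$, and the minimum of $\sum_c\rho_c(z_c)_+$ is $\min_c\rho_c$. Hence the profile tends to one at $p$, and its upper limit at $r$ is at most $\min_c\rho_c$. ∎

### 7.4. Proof of Theorem 2

**Upper bound in (a).** Let $G'$ be an independent copy of $G$, and let $Z=G\wedge G'$ be the coordinatewise minimum.

*Step 1: every median $m$ of $\Phi(Z)$ satisfies $m\gtrsim\mathbb E\Phi(G)$.* The function $H=-\log(1-F)$ has order $x^\alpha$ on $(0,1]$ and order $x$ on $[1,\infty)$. Hence $\lambda_k=Ak^{1/\bar\alpha}$ satisfies $H(\lambda_kx)\ge2kH(x)$ for all $x>0$ and $k\ge1$. So $G/\lambda_k$ is stochastically dominated by the minimum of $k$ independent copies of $Z$. By Lemma 1,
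$$\Pr(\Phi(G)>\lambda_km)\le\Pr(\Phi(Z)>m)^k\le2^{-k}.$$
Therefore $\mathbb E\Phi(G)\le m\sum_{k\ge0}\lambda_{k+1}2^{-k}\lesssim m$.

*Step 2: each participant controls a distribution of clients.* Set $\kappa=A(1+C/\log K)^{1/\alpha}$. Given $g>0$, define a random vector $Y$ with independent coordinates. If $\kappa g_c\ge1$, let $Y_c=G'_c$. Otherwise, let $Y_c$ be uniform on $[\kappa g_c,2\kappa g_c]$. Then $Y\ge g\wedge G'$ and $\mathbb EY\le2\kappa g$, so
$$\mathbb E\Phi(Y)\le2\kappa\Phi(g).\tag{8}$$

Let $\gamma$ be the law of $G$, and let $f_g$ be the density of $Y$ with respect to $\gamma$. For $y<1$, the Gamma density is $\gtrsim y^{\alpha-1}$ on $[y,2y]$. Thus, for a constant $A_1\ge1$ independent of $\kappa$,
$$f_g\le M(g):=\prod_{c:\,\kappa g_c<1}A_1(\kappa g_c)^{-\alpha}.$$
Moreover,
$$\mathbb E\log M(G)=C\Big[F(1/\kappa)\log A_1+\alpha\int_0^\infty F(e^{-y}/\kappa)\,dy\Big]\lesssim C\kappa^{-\alpha}.$$
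Call $g$ *good* if $M(g)\le\sqrt K$ and $|g|\le10C$. By Markov's inequality and the choice of $\kappa$, the vector $G$ is good with probability at least $0.8$.

*Step 3: these distributions cover enough clients.* Put $\hat f=K^{-1}\sum_{j:\,G_j\text{ good}}f_{G_j}$. Independence and $\int f_g^2\,d\gamma\le M(g)$ give
$$\mathbb E\|\hat f-\mathbb E\hat f\|_{L^2(\gamma)}^2\le K^{-1/2}.$$
So $\|\hat f-\mathbb E\hat f\|_{L^1(\gamma)}\le0.1$ with probability at least $1-100K^{-1/2}$. This event does not depend on $\Phi$.

On this event, take any profile and let $U=\{\Phi\ge m\}$, with $m$ from Step 1. When $g=G$ we have $Y\ge Z$, so $\int_U\mathbb E\hat f\,d\gamma\ge0.5-0.2$. It follows that $\int_U\hat f\,d\gamma\ge0.2$. By (8),
$$0.2\,m\le\int\Phi\hat f\,d\gamma\le\frac{2\kappa}K\sum_{j:\,G_j\text{ good}}\Phi(G_j)\le20\kappa C\,\hat{\mathbb E}\Phi(r).$$
Since $m\gtrsim C\,\mathbb E_Q\Phi$, we obtain $\Gamma(Q)\lesssim\kappa$.

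**Lower bound in (a).** Let $k=\lceil A\log K\rceil$. If $k>C/4$, the claimed order is constant, and Lemma 2 with $\Psi(p)=\sum_cp_c$ suffices.

Otherwise, choose $t$ with $F(t)=2k/C$, so that $t\asymp(k/C)^{1/\alpha}$. By Chernoff's bound and (6), with probability $1-O(1/K)$, every $G_j$ has at least $k$ coordinates below $t$ and satisfies $|G_j|\ge C/2$. Let $S_j$ consist of the $k$ rarest labels of participant $j$, and put
$$\Psi(p)=\min_j\frac1k\sum_{c\in S_j}p_c.$$
Then $\max_j\Psi(r_j)\le2t/C$. For a fresh $G$, (6) gives
$$\Pr(\Psi(G)<1/2)\le Ke^{-\Omega(k)}\le1/2.$$
Hence $\mathbb E_Q\Psi\ge1/(4C)$, and the ratio is at least $1/(8t)$. Lemma 2 and Fatou's lemma complete the proof of (a).

**Part (b).** Concavity gives $\Gamma_0(Q)\le\Gamma_0(\bar p)$. Fix a pair of labels, and let $X_t$ be the fraction in Proposition 1, with $\rho=Cr$. Its mean is convex in $t$ and symmetric about $1/2$. The variable $T=\rho_c/(\rho_c+\rho_{c'})$ is Beta$(\alpha,\alpha)$ and independent of $\rho_c+\rho_{c'}$. Therefore
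$$\mathbb EX_t\ge\mathbb EX_{1/2}=4\,\mathbb E[T(1-T)]=\frac{2\alpha}{1+2\alpha}.$$
Also $X_t\le\max(\rho_c,\rho_{c'})$, so $\mathbb EX_t^2\le2(1+1/\alpha)$.

For $t\in[i/n,(i+1)/n]$, comparing denominators gives $X_t\ge\frac n{n+1}X_{(i+1)/(n+1)}$. Take $n=\lceil4/\delta\rceil$. Apply (6) with relative error $\delta/4$ at these $n$ points, for all pairs of labels. Proposition 1 then gives the upper bound.

Now let $K=o(\log C)$ and fix $t>0$. Since $(1-F(t)^K)^C\to0$, with probability tending to one some label $c$ has $G_{jc}\le t$ for all $j$, and all $|G_j|\ge C/2$. Use (7) with this label and equal masses. The limiting profile is proportional to $r_cr_{c'}/(r_c+r_{c'})$. This is at most $2t/C$ at each participant and has $Q$-mean $\alpha/((1+2\alpha)C)$. By Fatou's lemma, $\Gamma_0(Q)\gtrsim1/t$, and $t$ was arbitrary. ∎

### 7.5. Proof of Theorem 3

**Part (a).** The first inequality is concavity. For the second, put $t_0=(\varepsilon/R)^{1/(1+\bar\alpha)}$ and $\rho_{jc}=\min(1,Cr_{jc})$.

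*Step 1: rare labels.* Independence of $r=G/|G|$ and $|G|$ gives $\Pr(Cr_c\le y)\Pr(|G|\le2C)\le F(2y)$. Hence $\Pr(Cr_c\le y)\lesssim y^\alpha$. With $\theta=\bar\alpha/2$, and using $\alpha\ne1$,
$$\mathbb E\Big(1+\frac t{Cr_c}\Big)^\theta-1\lesssim\int_0^\infty(1+y)^{\theta-1}\min\{1,(t/y)^\alpha\}\,dy\lesssim t^{\bar\alpha}.$$
By Chernoff's method, $\hat{\mathbb E}\log(1+t/(Cr_c))\lesssim t^{\bar\alpha}$ except with probability $e^{-Kt^{\bar\alpha}}$. Take a union bound over $c$ and $t=2^it_0$, noting that $t_0^{\bar\alpha}=1/N$. Replacing $Cr_c$ by $\rho_c$ adds at most $t$. So, with probability $1-O(Ce^{-K/N})$,
$$\hat{\mathbb E}\log(1+t/\rho_c)\lesssim t^{\bar\alpha}\qquad\text{for all $c$ and all }t\in[t_0,1].\tag{9}$$

The rest is deterministic. Taking $t=1$ gives $\hat{\mathbb E}\log(1/\rho_c)\lesssim1$. For each $c$, at least three quarters of the participants therefore have $\rho_{jc}\gtrsim1$. This implies:

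($*$) For any numbers $Y_j\ge0$, every set of at least $K/2$ participants contains an $i$ with $Y_i\lesssim\hat{\mathbb E}[\rho_cY]$.

*Step 2: normalization.* Fix an input with $u\ne0$. Let $e^{-m_j}$ be the minimizing $t$ in (2) for participant $j$, and put $v_{jc}=\exp(q_c+s_{jc}-m_j)$. Let $m_0$ be a median of the $m_j$. Define $\tilde v_{jc}$ by replacing $m_j$ with $\min(m_j,m_0+2R)$.

If this replacement changes $m_j$, and $m_i\le m_0$, then $v_{jc}\le\tilde v_{jc}\le v_{ic}$. By convexity of $d(u_c,\cdot)$,
$$d(u_c,\tilde v_{jc})\le d(u_c,v_{jc})+d(u_c,v_{ic}).$$
Choosing $i$ by ($*$) gives
$$\Delta_c:=\hat{\mathbb E}[\rho_c\,d(u_c,\tilde v_c)]\lesssim\hat{\mathbb E}[\rho_c\,d(u_c,v_c)].$$
Thus (5) implies
$$\frac1C\sum_c\int\Delta_c\,d\nu\lesssim\varepsilon.\tag{10}$$

The vector $\bar v=\exp(\hat{\mathbb E}\log\tilde v)$ is proportional to $e^{q+\bar s}$. The AM–GM inequality and $v\le2d(u,v)+2u$ give
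$$\bar v_c\le e^{\hat{\mathbb E}\log(1/\rho_c)}\,\hat{\mathbb E}[\rho_c\tilde v_c]\lesssim\Delta_c+u_c.\tag{11}$$
In particular, $d(u_c,\bar v_c)\lesssim\Delta_c$ when $u_c=0$.

*Step 3: one label.* Suppose $u_c>0$, and put
$$h_j=\log(\tilde v_{jc}/u_c),\qquad\bar h=\hat{\mathbb E}h,\qquad\psi(h)=e^h-1-h,\qquad\eta=\varepsilon+\Delta_c/u_c.$$
Then $\hat{\mathbb E}[\rho_c\psi(h)]\le\eta$ and $d(u_c,\bar v_c)=u_c\psi(\bar h)$.

By ($*$), some $i$ with $m_i\ge m_0$ has $\psi(h_i)\lesssim\eta$, so $h_i\ge-1-O(\eta)$. The truncation in Step 2 ensures $h_j\ge h_i-4R$ for all $j$. Hence all $h_j\ge-L$, with $0<L\lesssim R+\eta$.

We claim that for $h\ge-L$ and $y>0$,
$$|h|\le\psi(h)/y+2(2+L)\log(1+y).$$
Only the case $\psi(h)<y|h|$ needs checking.

- If $h>0$, then $\psi(h)\ge h(e^{h/2}-1)$, so $h<2\log(1+y)$.
- If $h<0$, then $\psi(h)\ge h^2/(2+|h|)$, so $|h|\le(2+L)\min(y,1)\le2(2+L)\log(1+y)$.

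Apply the claim with $y=t/\rho_{jc}$ and average, using (9):
$$|\bar h|\lesssim\eta/t+(R+\eta)t^{\bar\alpha}\qquad(t_0\le t\le1).$$

If $\eta\le1$, take $t=(\eta/R)^{1/(1+\bar\alpha)}$. By (11), $\bar h\le O(1)$, so
$$\psi(\bar h)\lesssim\bar h^2\lesssim(R\eta^{\bar\alpha})^{2/(1+\bar\alpha)}.$$
If $\eta>1$, take $t=1$. By (11), $\psi(\bar h)\le e^{\bar h}+|\bar h|\lesssim\eta+R$. In both cases,
$$\psi(\bar h)\lesssim W(\eta):=\eta+(R\eta^{\bar\alpha})^{2/(1+\bar\alpha)}.$$

*Step 4: summation.* The function $W$ is increasing and concave. Under the probability measure $C^{-1}u_c\,d\nu$ on pairs $(x,c)$, the mean of $\eta$ is $O(\varepsilon)$ by (10). Eq. (2) and Jensen's inequality give
$$\mathcal E_{\bar p}(q+\bar s)\le\frac1C\sum_c\int d(u_c,\bar v_c)\,d\nu\lesssim\varepsilon+W(O(\varepsilon))\lesssim\omega.$$

**Part (b).** Let $n=\lceil A_2N\rceil\ge3$ for a large constant $A_2$, and take $A\ge A_2+1$ so that $n\le C$. Arrange the labels in $\lfloor C/n\rfloor$ cycles of length $n$. Give each remaining label its own perfectly classified input.

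Within a cycle, class $c$ puts mass $1/2$ on each of two inputs $x_{c-1}$ and $x_c$. At $x_c$, set $q_c=0$, $q_{c+1}=R/n$, and all other logits to $-\infty$. After adding a bias $b$, the errors in log-odds are
$$z_c=R/n+b_{c+1}-b_c.$$
On each cycle, these are arbitrary subject to $\sum_cz_c=R$.

For the balanced client, input $x_c$ contributes $C^{-1}\log\cosh(z_c/2)$. By convexity, every $b$ satisfies
$$\mathcal E_{\bar p}(q+b)\ge\tfrac12\log\cosh\frac R{2n}\gtrsim(R/N)^2=\omega,$$
where we used $\omega\le1$.

A participant can instead put $z_c=R$ at its rarest label $c$ in each cycle, and zero elsewhere. This needs only biases in $[0,R]$. In (2), scale the prediction at $x_c$ so that label $c+1$ is exact. The cycle then costs at most $r_c\psi(-R)/2\le Rr_c/2$.

The minimum of $n$ Gamma coordinates has mean $\int_0^\infty e^{-nH(x)}dx\lesssim n^{-1/\alpha}$. The expected risk of a participant is therefore
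$$\lesssim\frac Cn\cdot\frac RC\,n^{-1/\alpha}\le A_2^{-1-1/\alpha}\varepsilon.$$
For large $A_2$, Markov's inequality gives (5) with probability at least $0.9$. ∎
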